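# Data Dependent Communication Complexity for Consensus Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how much the nodes of a network must communicate to train a regularized linear predictor, as a function of the spectrum of the sample covariance. For eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, an $L$-Lipschitz convex loss, regularization $\mu$ and accuracy $\epsilon$, the answer is $\sum_k\min\{k,\sqrt{1+L^2\sigma_k/(\mu\epsilon)}\}$ bits, shared among the links of a minimum cut. Our main result is a protocol that attains this bound on every data set and under every split, without knowing the eigenvalues or the eigenvectors. A lower bound for arbitrary interactive randomized protocols matches it for each nontrivial spectrum and each network. When the spectrum decays quickly, training to high accuracy costs about as much as sending one model vector.

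## 1 Introduction

Training a model over a network spends communication to gain accuracy, and the cost varies greatly between data sets. Bijral, Sarwate and Srebro [1] asked which property of the data accounts for this. For consensus stochastic gradient descent (SGD), they proved an error bound that improves with a smaller spectral norm $\rho^2$ of the sample covariance, and that tolerates less frequent communication when $\rho^2$ is small. That result concerns one algorithm and one eigenvalue. Here we ask how much communication a data set requires of the best protocol, given its entire spectrum.

The objective is the regularized empirical risk

$$J(w)=\frac1N\sum_{i=1}^N\ell(w^\top x_i;y_i)+\frac\mu2\|w\|^2,\tag{1}$$

where $x_i\in\mathbb R^d$ and $\ell(\cdot;y)$ is convex and $L$-Lipschitz. Examples include support vector machines, logistic regression and quantile regression. The points are stored on $m$ nodes, and every node must end with an $\epsilon$-minimizer of $J$.

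**Main Results.** Let $K=L^2/(\mu\epsilon)$, let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of the sample covariance, and put

$$h_k=1+K\sigma_k,\qquad \mathcal B=\sum_{k=1}^d\min\{k,\sqrt{h_k}\}.\tag{2}$$

On a network of edge connectivity $\lambda$, our protocol sends $\tilde O(1+\mathcal B/\lambda)$ bits over each link (Theorem 1). It needs no information about the covariance. The method extends to sums of functions whose total is strongly convex and smooth with respect to an unknown matrix (Theorem 2). No protocol does better in the worst case over data sets whose eigenvalues obey the given bounds (Theorem 3).

The main difficulty is that the nodes cannot afford to learn the principal directions. With $r$ large eigenvalues, the budget can be $d+r^2$, while describing the eigenvectors takes $dr$ numbers. The protocol must therefore exploit a basis that no node knows.

**Related Work.** The spectral norm analysis of [1] builds on the study of mini-batching by Takáč et al. [2]. The bit complexity of convex optimization goes back to Tsitsiklis and Luo [3]. For (1), cutting-plane methods use $\tilde O(d^2)$ bits per link, and accelerated gradient descent on a smoothed loss uses $\tilde O(d\sqrt{h_1})$. Vempala et al. [4] and Ghadiri et al. [5] study total communication for regression and linear programming. Their upper bounds for these problems contain a $d^2$ term.

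Closest to our upper bound are methods that use a smoothness matrix $H$, here with eigenvalues $h_k$. Accelerated coordinate descent needs $\tilde O(\sum_j\sqrt{H_{jj}})$ partial derivatives [6]. Safaryan et al. [7] design compressors from known smoothness matrices. Yue et al. [8] use shared Gaussian sketches. They obtain $\tilde O(\operatorname{tr}H)$ transmitted numbers in general and report $\tilde O(\operatorname{tr}H^{1/2})$ for quadratics. The quantity $\mathcal B$ is at most each of $d^2$, $d\sqrt{h_1}$, $\sum_j\sqrt{H_{jj}}$ and $\operatorname{tr}H^{1/2}$, and it can be polynomially smaller than all of them at once. Outlying eigenvalues are also known to be cheap in centralized computation, both for linear systems [9, 10] and under further smoothness assumptions [11].

The round lower bounds of [12, 13] restrict how nodes may form their iterates. Dagan, Kur and Shamir [14] prove an $\Omega(d^2)$ bound for approximate null vectors under one-way communication. Sun and Wang [15] prove interactive bounds over finite fields. Our lower bound uses random subspaces, as [14] does, and allows unlimited interaction.

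The protocol borrows several known devices: low-dimensional subspace minimization [16], line searches toward the center of a localization set [17], the mean of a truncated log-concave prior as a classifier [18], one extra coordinate per example [19], sketched Gram–Schmidt [20], and the binary tree used to limit noise in private counting [21]. The new step is a bound on how far later gradients can align with earlier sketching noise (Lemma 7).

**Limitation.** We count communication only. The protocol computes means of truncated Gaussians, and its logarithmic factors are large, so we make no practical claims for it. The lower bound is a worst case over data sets and splits, and a particular data set or a random split may be cheaper. Optimality refers to the busiest link. We do not claim it for the total over all links or for the number of rounds.

## 2 Model

Norms are Euclidean for vectors and spectral for matrices, and $\|v\|_H^2=v^\top Hv$. The letters $c,C$ denote absolute constants. The notation $\tilde O$ hides a fixed power of $\log(2+m+d+K)$.

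**Data model.** We assume $\|x_i\|\le1$. The sample covariance is $\hat\Sigma=\frac1N\sum_ix_ix_i^\top$, so $\rho^2=\sigma_1$. The points are split arbitrarily, and a node may hold any number of them.

**Problem.** A protocol succeeds if each node outputs a vector $w$ with $J(w)\le\min J+\epsilon$. The nodes know the graph, the loss, and $N,d,L,\mu,\epsilon$.

**Network Model.** The graph is undirected and connected, with $m\ge2$ nodes. Its edge connectivity $\lambda$ is the smallest number of links in a cut. Nodes have shared randomness and unlimited local computation. Silence carries no information: both ends of a link know when a bit is due and in which direction. The *load* is the largest number of bits sent over any one link.

Our protocol communicates only through *sums*. Each node contributes a rounded number, the numbers are added along a spanning tree, and the result is sent back to all nodes. A *round* is a batch of sums carried out simultaneously.

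**Sketching Model.** The protocol works in stages. Each stage reduces a smooth function $F=\sum_jF_j$, where node $j$ can evaluate $\nabla F_j$. It has two parameters $R,B$ and a logarithmic factor $\Lambda$, all specified in Section 4. Set

$$T=R\Lambda^4,\quad n_0=T\Lambda^7,\quad \beta^2=R/\Lambda,\quad \nu=1/(B\Lambda^{10}),\quad \eta=e^{-5\Lambda}.$$

A vector is *public* if all nodes know it. For public iterates $w_t$, write

$$g_t=\nabla F(w_t),\qquad \tilde g_t=(g_t,0,\dots,0,\beta)\in\mathbb R^{d+t}.$$

Shorter vectors are padded with zeros. A combination $v=\sum_t\alpha_t\tilde g_t$ with public coefficients is called *implicit*.

For public $u$, one sum *measures* $\langle v,u\rangle$ with error at most $\eta\beta\|\alpha\|\|u\|\le\eta\|v\|\|u\|$. This takes $O(\Lambda)$ bits per tree link when local gradients have norm $e^{O(\Lambda)}$.

At step $t$, the operation $\mathrm{Sketch}(v,n)$ draws fresh shared standard Gaussians $\xi_1,\dots,\xi_n\in\mathbb R^{d+t}$, measures each $\langle v,\xi_j\rangle$, and returns the public vector $\frac1n\sum_j\langle v,\xi_j\rangle\xi_j$.

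**Algorithm.** Let $b(t)$ be the largest power of two dividing $t$, and let $p(t)=t-b(t)$. Let $A(t)$ be the set of positive terms of $t,p(t),p(p(t)),\dots$, with $A(0)=\emptyset$.

> **Algorithm 1: One stage of the sketched center of gravity method**
>
> Set $w_0=z_0=0$. Let $Q_0$ be the empty matrix and $\pi_0$ the trivial distribution. For $t=1,\dots,T$:
>
> 1. **Minimize.** Let $\mathcal V_t\subseteq\mathbb R^d$ be spanned by $\{w_a:a\in A(t-1)\}$ and the projection of $z_{t-1}$ onto $\mathbb R^d$. Find $w_t\in\mathcal V_t$ with $\|w_t\|\le3$ such that the projection of $g_t$ onto $\mathcal V_t$ has norm at most $e^{-\Lambda}$.
>
> 2. **Orthogonalize.** Set $v=\tilde g_t$. Repeat $\Lambda$ times: measure $Q_{t-1}^\top\mathrm{Sketch}(v,n_0)$ and subtract $Q_{t-1}$ times the result from $v$. Then measure $\langle v,\mathrm{Sketch}(v,n_0)\rangle$ and divide $v$ by its square root, obtaining $q_t$. Put $Q_t=[q_1,\dots,q_t]$. The nodes now know $r_t\in\mathbb R^t$ with $\tilde g_t=Q_tr_t$ exactly.
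>
> 3. **Cut.** Measure $\langle q_t,z_{t-1}\rangle$ and call the result $\theta_t$. Let $\pi_t$ be $\pi_{t-1}\otimes N(\theta_t,1/R)$ conditioned on $\{\omega:\langle r_t,\omega\rangle\le-1/4\}$. Let $\bar\omega_t$ be its mean.
>
> 4. **Publish.** Set $z=z_{p(t)}$ and measure $\delta=\bar\omega_t-Q_t^\top z$. Call this first value $\delta_t$. If $\sum_{s\le t}\|\delta_s\|^2>\Lambda^5$, end the stage. Otherwise, while $\|\delta\|>e^{-\Lambda}$, and at most $2\Lambda$ times, add $\mathrm{Sketch}(Q_t\delta,\ n_0+\lceil\|\delta_t\|^2/\nu\rceil)$ to $z$ and measure $\delta$ again. Set $z_t=z$.
>
> **Output** the last $w_t$ computed.

The gradients and the vectors $q_t$ stay implicit. The distribution $\pi_t$ localizes the coordinates of the minimizer along $q_1,\dots,q_t$. Step 4 finds a public vector whose coordinates equal the mean of $\pi_t$. It starts from $z_{p(t)}$, so the noise introduced at step $a$ remains in the centers $z_t$ for only $b(a)$ steps.

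**Expectations and probabilities.** In the upper bounds the data and the split are fixed, and all probabilities refer to the sketches. If a step cannot be completed within the cost stated in Section 8, the stage returns $0$. The cost bounds for a stage therefore always hold.

## 3 Convergence and Implications

Let $\mathcal R$ be the least integer $R\ge1$ such that $h_k\le R^2$ for all $k>R$. Since $\sigma_k\le1/k$, we have $\mathcal R\le\min\{d,\,2+K^{1/3}\}$.

**Theorem 1.** *There is a protocol, given no information about $\hat\Sigma$, with the following property. For every network, convex $L$-Lipschitz loss, data set and split, with probability at least $0.99$ all nodes output the same $\epsilon$-minimizer of (1) and the load is*

$$\tilde O\Big(1+\frac1\lambda\sum_{k=1}^d\min\big\{k,\sqrt{1+K\sigma_k}\big\}\Big).$$

*It uses $\tilde O(\sqrt{\mathcal B})$ rounds. If the two numbers $\mathcal R$ and $\mathcal B$ are given, the same load is attained in $\tilde O(\mathcal R)$ rounds.*

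*Remark 1:* Three kinds of spectra illustrate the bound.

**Case (a):** *Flat spectrum, $\sigma_k=1/d$.* Here $\mathcal B\asymp d+\min\{d^2,\sqrt{dK}\}$. By the Cauchy–Schwarz inequality, no spectrum gives a larger order. Thus, among unit-norm data, the smallest spectral norm gives the largest worst-case communication, although it is the most favorable case in the SGD bound of [1].

**Case (b):** *A few large eigenvalues, $\sigma_k\le1/K$ for $k>r$.* Here $\mathcal B=O(d+r^2)$, whatever the value of $\rho^2$. For $r\le\sqrt d$ the load is within logarithmic factors of that of averaging the local models once at the end.

**Case (c):** *Power law, $\sigma_k\asymp k^{-a}$ with $a>2$.* Here $\mathcal B\asymp d+\min\{d^2,K^{2/(a+2)}\}$. For $a=4$, $K=d^3$ and two nodes, the bounds compare as follows, without logarithmic factors.

| Method | Bits |
|---|---|
| Consensus SGD, bound of [1] | $d^4$ |
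| Accelerated gradient descent | $d^{5/2}$ |
| Cutting planes | $d^2$ |
| $\operatorname{tr}H^{1/2}$, reported for quadratics in [8] | $d^{3/2}$ |
| Theorem 1 | $d$ |

*Remark 2:* If the pooled sample is i.i.d., taking $K=N$ gives population suboptimality $O(L^2/(\mu N))$ with constant probability [22]. This is the centralized rate, obtained on any network and under any split.

## 4 General Smooth Objectives

After smoothing, the linear structure of (1) enters only through a matrix bound on the curvature. Suppose that $f=\sum_jf_j$, that node $j$ knows the differentiable function $f_j$, and that for all $w,w'$,

$$\tfrac12\|w-w'\|^2\le f(w)-f(w')-\langle\nabla f(w'),w-w'\rangle\le\tfrac12\|w-w'\|_H^2.\tag{3}$$

The matrix $H$ is unknown and has eigenvalues $h_1\ge\dots\ge h_d\ge1$. Call a pair $(R,B)$, with $R$ a positive integer, *admissible* if

$$R^2\le B\qquad\text{and}\qquad\sqrt{h_k}\le\min\{R,B/k\}\quad\text{for }R<k\le d.\tag{4}$$

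**Theorem 2.** *Suppose the nodes are given an admissible pair $(R,B)$ and a number $\Gamma\ge\max\{100,m,d,B,h_1\}$ such that $\|\nabla f_j(w)\|\le\Gamma(1+\|w\|)$ for all $j,w$. Let $\Lambda=\lceil C_0\log\Gamma\rceil$ for a large absolute constant $C_0$. With probability at least $1-1/\Gamma$, $O(\Lambda)$ stages of Algorithm 1 produce a public $w$ with $\|\nabla f(w)\|\le1/\Gamma$. The load is $(1+B/\lambda)\Lambda^{O(1)}$ and the number of rounds is $R\Lambda^{O(1)}$.*

*Remark:* The local functions need not be convex or similar to one another.

## 5 Limits on Communication

**Theorem 3.** *Fix a network and numbers $\sigma_1\ge\dots\ge\sigma_d\ge0$ with $\sum_k\sigma_k\le1$ and $K\sigma_1\ge144$. Let $\ell(t;y)=L|t-y|$. Suppose a protocol succeeds with probability at least $2/3$ on every split of every data set whose $k$-th covariance eigenvalue is at most $\sigma_k$ for all $k$. Then its worst-case load on these inputs is at least*

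$$\max\Big\{1,\ \frac{c\,\mathcal B}{\lambda\log^4(2d)}\Big\}.$$

*Remark:* Some condition on $K\sigma_1$ is necessary, because $w=0$ is an $\epsilon$-minimizer when $K\sigma_1\le2$.

## 6 Discussion and Implications

Theorems 1 and 3 separate the roles of the data and the network. The network enters through its minimum cut. The $k$-th principal direction costs $\sqrt{h_k}$ bits, as in accelerated coordinate descent, or $k$ bits, as in a cutting-plane method on the first $k$ directions, whichever is smaller. Knowing the eigenvalues and eigenvectors of the data is unnecessary for attaining these costs.

Three questions remain: the corresponding formula for uniformly random splits, the optimal total communication over all links, and whether a method as simple as consensus SGD can approach $\mathcal B$.

## 7 Appendix

The proofs use the following facts. Let $\gamma=N(\theta,I/R)$.

**(G1)** A half-space whose interior does not contain the mean of a log-concave density has mass at most $1-1/e$ [23].

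**(G2)** If $P'\subseteq P$ are convex sets of positive mass, the means of $\gamma(\cdot\mid P)$ and $\gamma(\cdot\mid P')$ are at squared distance at most $\frac2R\log\frac{\gamma(P)}{\gamma(P')}$.

To see this, note that every exponential tilt of $\gamma(\cdot\mid P)$ has covariance at most $I/R$, by the Brascamp–Lieb inequality [24]. Its centered log moment generating function is therefore at most $\|u\|^2/(2R)$. By Jensen's inequality, the difference $v$ of the means satisfies $\langle u,v\rangle\le\|u\|^2/(2R)+\log\frac{\gamma(P)}{\gamma(P')}$. Take $u=Rv$.

**(G3)** Let $S$ be symmetric and convex. Its mass under a centered Gaussian can only decrease when the covariance increases (Anderson). The mass of an intersection of symmetric slabs is at least the product of their masses (Šidák). Finally, $\gamma(\omega+S)\ge e^{-R\|\omega-\theta\|^2/2}\gamma(\theta+S)$. See [25] for all three.

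## 8 Proof of Theorems 1 and 2

Call a quantity *moderate* if it is bounded by a fixed polynomial in $\Gamma$ and $\Lambda$. Call it *negligible* if it is at most $e^{-\Lambda}$ times a moderate quantity. The constants $C$ do not depend on $C_0$. For large $C_0$, the factor $\Lambda$ exceeds any fixed constant and every moderate quantity below is at most $e^{\Lambda/10}$.

"With high probability" means with conditional failure probability $O(e^{-\Lambda})$. We invoke a moderate number of such events, so all of them hold except with negligible probability.

**Lemma 4.** *Suppose $F$ satisfies (3), $\min F=0$, $F(0)\le1$, the pair $(R,B)$ is admissible, and local gradients are moderate on the ball of radius $3$. Except with negligible probability, Algorithm 1 returns a point with $F\le0.6$.*

The proof has three steps.

- Subspace minimization makes the gradients vary slowly in the norm $\|\cdot\|_{H^{-1}}$.
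- Slow variation prevents later basis vectors from aligning much with the sketching noise.
- Each cut removes a constant fraction of the Gaussian mass, while a set of mass $e^{-CR\Lambda^3}$ survives as long as $F>1/2$.

We use some elementary facts about the tree. We have $a\in A(t)$ exactly when $a\le t<a+b(a)$. Consequently $A(p(t))\subseteq A(i-1)$ whenever $p(t)<i\le t$. The function $b$ takes fewer than $\Lambda$ values on $[1,T]$. For each value $b$, at most $T/b$ indices $a$ have $b(a)=b$. Their intervals $(a,a+b]$ are disjoint, and so are their intervals $(p(a),a]$.

### 8.1 Slow Variation of the Gradients

To implement Step 1, run the center of gravity method in the ball of radius $3$ in $\mathcal V_t$, a space of dimension at most $\Lambda$. At each trial point, measure the coordinates of the projected gradient to error $\eta$. Stop when the measured norm is at most $e^{-\Lambda}/2$.

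The minimizer $w^\circ$ of $F$ on $\mathcal V_t$ has norm at most $\sqrt2$. At a trial point $w$ where the method does not stop, convexity and smoothness give

$$\langle\nabla F(w),w-w^\circ\rangle\ge F(w)-F(w^\circ)\ge e^{-2\Lambda}/(18h_1).$$

The measured cut therefore keeps the ball of radius $e^{-4\Lambda}$ about $w^\circ$. By (G1), the method stops after $O(\Lambda^2)$ trials.

Define $\Delta_t=F(w_t)+(T-t)/(10T)$. Convexity and $H$-smoothness imply the standard inequality

$$\tfrac12\|g_a-g_t\|_{H^{-1}}^2\le F(w_a)-F(w_t)-\langle g_t,w_a-w_t\rangle.$$

If $w_a\in\mathcal V_t$, the last inner product is negligible. Hence

$$\|g_t-g_a\|_{H^{-1}}^2\le2(\Delta_a-\Delta_t)\qquad\text{for }a\in A(t-1)\cup\{0\}.\tag{5}$$

This includes $a=t-1$ and $a=p(t)$. In particular $1.1\ge\Delta_0\ge\Delta_1\ge\dots\ge0$. Also $\|g_t\|_{H^{-1}}^2\le2F(w_t)\le2.2$, so every $\|g_t\|$ is moderate.

### 8.2 Orthogonalization and Publication

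Let $e=\mathrm{Sketch}(v,n)-v$, where $n\ge n_0$ is moderate. Apart from rounding, $\langle e,u\rangle$ is an average of $n$ independent centered subexponential variables. Bernstein's inequality [26] gives, for each fixed $u$,

$$\|\langle e,u\rangle\|_{L^\Lambda}\le C\sqrt{\Lambda/n}\,\|v\|\|u\|.\tag{6}$$

Rounding adds a moderate multiple of $\eta\|v\|\|u\|$, which this bound absorbs. Let $M$ be positive semidefinite and determined before the sketch. Diagonalizing $M$ and using the Minkowski and Markov inequalities gives, with high probability,

$$\|e\|_M^2\le C\Lambda\operatorname{tr}(M)\,\|v\|^2/n.\tag{7}$$

**Lemma 5.** *Except with negligible probability, $\|Q_t^\top Q_t-I\|\le\Lambda^{-2}$ for all $t$.*

*Proof.* Condition on the history before Step 2 at time $t$. Suppose the claim holds for $Q=Q_{t-1}$, and put $E=Q^\top Q-I$. Let $v^j$ be the value of $v$ after $j$ repetitions, $e^j$ its sketching error, and $\varepsilon^j=Q^\top v^j$.

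The component $v_\perp$ of $v^j$ orthogonal to the columns of $Q$ does not depend on $j$. Its norm is at least $\beta$, because of the new coordinate. We have $\|v^j\|\le\|v_\perp\|+2\|\varepsilon^j\|$ and

$$\varepsilon^{j+1}=-E\varepsilon^j-(I+E)(Q^\top e^j+o^j),$$

where the measurement error satisfies $\|o^j\|\le2\eta\sqrt T\|v^j+e^j\|$.

Put $s_j=\sup_{\|u\|=1}\|\langle u,\varepsilon^j\rangle\|_{L^\Lambda}$. The $L^\Lambda$ norm of $\|\varepsilon^j\|$ is at most $\sqrt T s_j$. Thus (6) gives

$$s_{j+1}\le\Lambda^{-2}s_j+C\sqrt{\Lambda/n_0}\,\big(\|v_\perp\|+2\sqrt Ts_j\big)\le\tfrac13s_j+C\sqrt{\Lambda/n_0}\,\|v_\perp\|.$$

Since $s_0/\beta$ is moderate, $s_\Lambda\le C\sqrt{\Lambda/n_0}\|v_\perp\|$.

Write $\varepsilon_t=\varepsilon^\Lambda/\|v_\perp\|$, padded to length $T$. For $\varrho=C\Lambda T/n_0$ with a suitable $C$, the conditional second moment matrix of $\varepsilon_t$ is at most $(\varrho/T)I$, and $\|\varepsilon_t\|^2\le\varrho$ with high probability. Define $X_t=\varepsilon_t\varepsilon_t^\top/\varrho$. Set $X_t=0$ instead if this norm bound fails, if the claim failed earlier, or if the stage has ended.

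Then $0\preceq X_t\preceq I$, so $e^{X_t}\preceq I+2X_t$. Applying the Golden–Thompson inequality successively gives

$$\mathbb E\operatorname{tr}\exp\Big(\sum_tX_t\Big)\le T(1+2/T)^T\le e^2T.$$

Hence $\|\sum_tX_t\|\le2\Lambda$ with high probability.

By (6) with $u=v$, the final normalization has relative error $C\sqrt{\Lambda/n_0}$ with high probability. So the diagonal of $Q_t^\top Q_t$ is within $C\sqrt{\Lambda/n_0}$ of $1$. The part of column $i$ above the diagonal is $\varepsilon_i$ times a positive factor at most $2$. Therefore

$$\|Q_t^\top Q_t-I\|\le C\sqrt{\Lambda\varrho}\le C\Lambda^{-5/2}\le\Lambda^{-2},$$

and there is no first time at which the claim fails. ∎

**Lemma 6.** *Except with negligible probability, whenever Step 4 is completed, $\|z_t\|$ is moderate and $\|Q_t^\top z_t-\bar\omega_t\|$ is negligible. Moreover*

$$u_t:=z_t-z_{p(t)}=Q_t\zeta_t+e_t,\qquad\|\zeta_t\|\le2\|\delta_t\|.$$

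*For any positive semidefinite $M$ determined before Step 4, except with negligible probability,*

$$\|e_t\|_M^2\le C\Lambda\nu\operatorname{tr}M.\tag{8}$$

*Proof.* Consider one repetition, with sketching error $e$. It replaces $\delta$ by $(I-Q_t^\top Q_t)\delta-Q_t^\top e$, plus measurement errors. While $z$ is moderate, these errors are a moderate multiple of $\eta$. By Lemma 5 and (7) with $M=Q_tQ_t^\top$, the norm of $\delta$ at least halves whenever it exceeds $e^{-\Lambda}$.

The stopping rule ensures $\|\delta_t\|^2\le\Lambda^5$, so $2\Lambda$ repetitions suffice. Let $\zeta_t$ and $e_t$ be the sums of the successive vectors $\delta$ and $e$. Summing the square roots of (7) over this geometric sequence gives (8). The same estimate with $M=I$ applies to the partial sums, and shows inductively that $z$ stays moderate. ∎

### 8.3 Sketching Error Bound

Let $\tau$ be the last step of the stage. Since $z_t=\sum_{a\in A(t)}u_a$, the alignment of new basis vectors with existing centers is controlled by

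$$Y_i=\sum_{a\in A(i-1)}\langle q_i,u_a\rangle^2,\qquad Y=\sum_{i\le\tau}Y_i.$$

Also put $W=\sum_{t\le\tau}\|\delta_t\|^2$. The vector $q_i$ depends on the noise in $u_a$, so independence cannot be used to bound $Y$. We use (5) instead.

**Lemma 7.** *Except with negligible probability, $Y\le C\Lambda^{-4}W+C$.*

*Proof.* Fix $1\le a<\tau$. Put $b=b(a)$ and $a'=\min\{a+b,\tau\}$. The contribution of $a$ to $Y$ is $\sum_{a<i\le a'}\langle q_i,u_a\rangle^2$.

Let $n=\lceil Bb/R\rceil\ge R$. Let $\mathcal S\subseteq\mathbb R^{d+T}$ be spanned by the top $\min\{n,d\}$ eigenvectors of $H$, the gradients $g_1,\dots,g_a$, and the $T$ extra coordinates. This space is used only in the analysis, and it is determined before $e_a$ is drawn. Write $e_a=e'+e''$ with $e'\in\mathcal S$ and $e''\perp\mathcal S$. By (8) and (4),

$$\|e'\|^2\le C\Lambda\nu\Big(\frac{Bb}R+T\Big),\qquad\|e''\|_H^2\le C\Lambda\nu\sum_{k>n}h_k\le C\Lambda\nu\frac{BR}b.$$

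We bound the three parts of $u_a=Q_a\zeta_a+e'+e''$ separately. By Lemma 5, the first contributes at most $\Lambda^{-4}\|\zeta_a\|^2$ and the second at most $2\|e'\|^2$.

For the third, write $Q_{a'}=[\tilde g_1,\dots,\tilde g_{a'}]Z$. The extra coordinates show that $\beta\|Z\|\le\|Q_{a'}\|\le2$. For $i\le a$ we have $\langle g_i,e''\rangle=0$. For $a<i\le a'$ we have $a\in A(i-1)$, so (5) gives

$$\langle g_i,e''\rangle^2=\langle g_i-g_a,e''\rangle^2\le2(\Delta_a-\Delta_{a'})\|e''\|_H^2.$$

This holds however $g_i$ depends on $e''$. There are at most $b$ such indices. Hence

$$\|Q_{a'}^\top e''\|^2\le\frac{8b}{\beta^2}(\Delta_a-\Delta_{a'})\|e''\|_H^2\le C\Lambda^2\nu B(\Delta_a-\Delta_{a'}).$$

The contribution of $a$ is therefore at most

$$C\Lambda^{-4}\|\delta_a\|^2+C\Lambda\nu\Big(\frac{Bb}R+T+\Lambda B(\Delta_a-\Delta_{a'})\Big).$$

For a fixed $b$ there are at most $T/b$ indices $a$, and their differences $\Delta_a-\Delta_{a'}$ sum to at most $1.1$. The second term thus sums to at most $C\Lambda\nu(BT/R+T^2+\Lambda B)\le C\Lambda^9\nu B$. Summing over $b$ gives at most $C\Lambda^{10}\nu B=C$. ∎

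### 8.4 Bounds for the Gaussian Mass

Let $\theta=(\theta_1,\dots,\theta_\tau)$ and $\gamma=N(\theta,I/R)$. Define

$$P_t=\{\omega\in\mathbb R^\tau:\langle r_i,\omega\rangle\le-1/4\text{ for all }i\le t\},\qquad V=-\log\gamma(P_\tau).$$

The law $\gamma(\cdot\mid P_t)$ is the product of $\pi_t$ with the remaining Gaussian factors. Its mean is $\bar\omega_t$ extended by $\theta_{t+1},\dots,\theta_\tau$. From here on the run of the algorithm is fixed and satisfies the preceding lemmas.

**Lemma 8.** *We have $V\ge\tau/3$. If $F(w_t)>1/2$ for all $t\le\tau$, then $V\le CR(\Lambda^3+\|\theta\|^2)$.*

*Proof.* By Lemma 6, the mean $(\bar\omega_{t-1},\theta_t)$ before cut $t$ is negligibly far from $Q_t^\top z_{t-1}$. The norm $\|r_t\|\le2\|\tilde g_t\|$ is moderate, and

$$\langle r_t,Q_t^\top z_{t-1}\rangle=\langle\tilde g_t,z_{t-1}\rangle$$

is negligible by Step 1, since $z_{t-1}\in\mathbb R^{d+t-1}$. Thus cut $t$ excludes the mean, and (G1) gives $V\ge\tau/3$.

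Let $w^*$ minimize $F$ and put $\omega^*=Q_\tau^\top w^*$. Then $\|w^*\|^2\le2$ and $\|\omega^*\|\le2$. By convexity,

$$\langle r_t,\omega^*\rangle=\langle g_t,w^*\rangle\le\langle g_t,w_t\rangle-F(w_t)\le-0.45.$$

Therefore $P_\tau\supseteq\omega^*+S$, where $S=\{\omega:|\langle r_t,\omega\rangle|\le1/5\text{ for all }t\le\tau\}$. By (G3), it suffices to prove $\gamma(\theta+S)\ge e^{-CR\Lambda^3}$.

By Lemma 5, the Gram matrix of the $r_t$ is at most twice that of the $\tilde g_t$. Anderson's inequality gives

$$\gamma(\theta+S)\ge\mathbb P\big(|\langle\tilde g_t,\xi\rangle|\le1/5\text{ for all }t\le\tau\big),\qquad\xi\sim N(0,2I/R).$$

Let $\Pi$ project onto the eigenvectors of $H$ with index greater than $R$. We can write $g_t=g_0+\sum_{a\in A(t)}(g_a-g_{p(a)})$, a sum of at most $\Lambda$ terms. So the last event contains the intersection of three families of slabs:

1. The coordinates of $\xi$ along the top $\min\{R,d\}$ eigenvectors are at most $e^{-\Lambda}$ in absolute value.
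2. The inner products of $\xi$ with $\Pi g_0$ and with every $\Pi(g_a-g_{p(a)})$ are at most $1/(12\Lambda)$ in absolute value.
3. Every extra coordinate satisfies $\beta|\xi_{d+t}|\le1/12$.

Apply Šidák's inequality together with $-\log\mathbb P(|N(0,v)|\le1)\le C\log(1+v)$. The first family contributes at most $CR\Lambda$ to the negative logarithm. The third contributes at most $CT\beta^2/R=CR\Lambda^3$.

For the second family, (4) gives $\|\Pi v\|^2\le R^2\|v\|_{H^{-1}}^2$. By (5), the squared norms of its vectors sum to at most $CR^2\Lambda$. It therefore contributes at most $C(\Lambda^2/R)\cdot R^2\Lambda=CR\Lambda^3$. ∎

### 8.5 Combining the Bounds

*Proof of Lemma 4.* Suppose $F(w_t)>1/2$ for all $t\le\tau$. For $p(t)<i\le t$, the Cauchy–Schwarz inequality bounds both $\langle q_i,z_{i-1}\rangle^2$ and $\langle q_i,z_{p(t)}\rangle^2$ by $\Lambda Y_i$. In particular $\|\theta\|^2\le2\Lambda Y+1$.

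Use the extended means of Section 8.4. By Lemma 6, up to a negligible error,

$$\delta_t=(\bar\omega_t-\bar\omega_{p(t)})+\big(\theta_i-\langle q_i,z_{p(t)}\rangle\big)_{p(t)<i\le t}.$$

Each index lies in at most $\Lambda$ intervals $(p(t),t]$. Applying (G2) to the first term, and then Lemma 8, gives

$$W\le C\Lambda V/R+C\Lambda^2Y+1\le C\Lambda^4+C\Lambda^2Y.$$

Substituting into Lemma 7 gives $Y\le C+C\Lambda^{-2}Y$, so $Y\le C$. It follows that

$$W\le C\Lambda^4<\Lambda^5,\qquad\tau\le3V\le CR\Lambda^3<T.$$

Neither rule for ending the stage applies at step $\tau$, a contradiction. Hence $F(w_t)\le1/2$ for some $t\le\tau$, and $F(w_\tau)\le\Delta_\tau\le\Delta_t\le0.6$. ∎

*Proof of Theorem 2.* We have $f(0)-\min f\le\frac12\|\nabla f(0)\|^2\le\Gamma^4$. Put $G_i=0.6^i\Gamma^4$. Starting from $w^{(0)}=0$, stage $i$ runs Algorithm 1 on

$$F(w)=\frac{f(w^{(i)}+\sqrt{G_i}\,w)-\min f}{G_i}$$

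and adds $\sqrt{G_i}$ times its output to $w^{(i)}$. Only gradients of $F$ are used, so $\min f$ need not be known. This rescaling preserves (3). By Lemma 4, after $O(\Lambda)$ stages the gap is at most $\Gamma^{-3}/2$, which gives $\|\nabla f\|\le1/\Gamma$. The total failure probability is negligible, hence at most $1/\Gamma$.

A stage uses $O(T\Lambda^2)$ rounds and

$$O\big(T\Lambda^3+\Lambda Tn_0+\Lambda^6/\nu\big)=O(B\Lambda^{16})$$

sums. A graph of edge connectivity $\lambda$ has $\max\{1,\lfloor\lambda/2\rfloor\}$ edge-disjoint spanning trees [27]. Assigning the sums to these trees in rotation gives the stated load. ∎

*Proof of Theorem 1.* Measure $w$ in units of $\sqrt{\epsilon/\mu}$, divide $J$ by $\epsilon$, and multiply each $x_i$ by $\sqrt K$. With the loss rescaled accordingly, we have $L=\mu=\epsilon=1$ and covariance $K\hat\Sigma$.

Replace $\ell$ by its Moreau envelope $\min_s\{\ell(s;y)+(t-s)^2/2\}$. This function is convex, $1$-Lipschitz and $1$-smooth, and it lies between $\ell-1/2$ and $\ell$. The resulting objective $f$ satisfies (3) with $H=I+K\hat\Sigma$. Any $w$ with $\|\nabla f(w)\|\le1$ is a $1$-minimizer of $J$. We may take $\Gamma=100+m+K+4d^2$.

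We check that $(\mathcal R,2\mathcal B)$ is admissible. If $\mathcal R\ge2$, minimality gives $\sqrt{h_{\mathcal R}}>\mathcal R-1$, so $\mathcal B\ge\mathcal R(\mathcal R+1)/2-1\ge\mathcal R^2/2$. The inequality $\mathcal B\ge\mathcal R^2/2$ is also clear for $\mathcal R=1$. For $k>\mathcal R$ we have $\sqrt{h_k}\le\mathcal R<k$, and so

$$\mathcal B\ge\sum_{j\le k}\min\{j,\sqrt{h_k}\}\ge k\sqrt{h_k}/2.$$

Theorem 2 now gives the result when $\mathcal R$ and $\mathcal B$ are known.

Otherwise try $(R,B)=(2^j,4^j)$ for $j=0,1,\dots,\lceil\log_2d\rceil$. After each attempt, measure $\nabla f$ at the output to error $1/4$, using $d\le\mathcal B$ sums. Stop if the measured norm is at most $3/4$. An accepted point is always a $1$-minimizer. The pair is admissible once $4^j\ge2\mathcal B$ or $2^j\ge d$, and the first such attempt is accepted with probability at least $0.99$. That attempt has $4^j\le8\mathcal B$, which proves the bounds. ∎

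## 9 Proof of Theorem 3

Normalize as above, so that $L=\mu=\epsilon=1$ and the eigenvalue bounds are $\kappa_k=K\sigma_k$. Other symbols from Section 8 are free for reuse.

Let Alice and Bob simulate the two sides of a minimum cut. This gives a two-party *learner* using $b$ bits, where $b$ is at most $\lambda$ times the load. We show that $b\ge d$, and then that for every $k$,

$$b\ge\frac{c\,k\min\{k,\sqrt{\kappa_k}\}}{\log^3(2d)}.\tag{9}$$

### 9.1 The Dimension Term

The ball of radius $12$ in $\mathbb R^d$ contains $4^d$ points at mutual distance at least $3$. For such a point $w^\circ$, give Alice one example $x$ of norm $12$ parallel to $w^\circ$, with label $x^\top w^\circ$. Give Bob nothing. This is allowed because $\kappa_1\ge144$.

Then $J(w)-J(w^\circ)\ge\frac12\|w-w^\circ\|^2$, so a successful output of Bob identifies $w^\circ$. Fixing the shared randomness gives $2^b\ge\frac23\,4^d$. Hence $b\ge d$, and the load is at least $1$.

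### 9.2 Moments of Exterior Products

Gaussian vectors are now standard complex Gaussians in $\mathbb C^D$, with $\mathbb Egg^*=I$. Wedge products of distinct coordinate vectors form an orthonormal basis of $\wedge^r\mathbb C^D$. The next lemma rests on the Pauli bound for antisymmetric tensors.

**Lemma 9.** *Let $M$ be a linear map from $\wedge^r\mathbb C^D$ to a Hilbert space, with $r\le n$. For independent Gaussians $g_1,\dots,g_r$, the $L^{2n}$ norm of $\|M(g_1\wedge\dots\wedge g_r)\|$ is at most $(2n)^{r/2}\|M\|_{\rm HS}$.*

*Proof.* Normalize $\|M\|_{\rm HS}=1$ and put $M_g\omega=M(g\wedge\omega)$. The Hermitian form $g\mapsto\|M_g\|_{\rm HS}^2$ has trace $r$. Its eigenvalues lie in $[0,1]$, because wedging with a unit vector is a contraction.

The $n$-th moment of this form at a Gaussian $g$ is convex in the eigenvalues. It is therefore largest when $r$ of them equal $1$, in which case it is $r(r+1)\cdots(r+n-1)\le(2n)^n$. Induct on $r$. ∎

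### 9.3 A Hard Function

Let $n$ be large, $D=2^{34}n$, and $4\log_2n\le s\le n/4$. Alice receives independent Gaussians $a_1,\dots,a_{n-s}$ and independent Gaussian $D\times s$ matrices $P,P'$. Bob independently receives a uniformly random $n$-dimensional subspace $V\subseteq\mathbb C^D$.

Write $a_S=\bigwedge_{i\in S}a_i$, and let $p,p'$ be the wedge products of the columns of $P,P'$. Let $\Pi_r$ be the orthogonal projection onto $\wedge^rV$. Define

$$\Psi=\big\langle a_{[n-s]}\wedge p',\ \Pi_n(a_{[n-s]}\wedge p)\big\rangle.$$

Let $U$ be the span of the $a_i$. Almost surely $\mathcal K=V\cap U^\perp$ has dimension $s$. If the columns of $O$ form an orthonormal basis of $\mathcal K$, then

$$\Psi=\|\Pi_{n-s}a_{[n-s]}\|^2\,\det(O^*P)\,\overline{\det(O^*P')}.\tag{10}$$

**Lemma 10.** *Suppose the transcript of a protocol determines a unit complex number $\phi$ such that $\operatorname{Re}(\bar\phi\Psi)\ge|\Psi|/2$ with probability at least $1-n^{-4}$. Then the protocol uses more than $n^2$ bits.*

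*Proof.* Fix the shared randomness so that the success probability is preserved. We split $\Psi$ into a part of small norm and a part with small average on every large rectangle.

*Decomposition.* The function $\Psi$ is linear in each matrix $a_ia_i^*$. Writing this matrix as $I+(a_ia_i^*-I)$ gives an orthogonal expansion $\Psi=\sum_{S\subseteq[n-s]}\Psi_S$, where $S$ indexes the centered factors. In a basis adapted to $V$ one checks that

$$\mathbb E_g\langle g\wedge\omega',\Pi_{r+1}(g\wedge\omega)\rangle=(n-r)\langle\omega',\Pi_r\omega\rangle.$$

Take fresh Gaussians $a_i'$ and put $u_i=(a_i+a_i')/\sqrt2$ and $v_i=(a_i-a_i')/\sqrt2$. These are independent Gaussians, and $a_ia_i^*-I=2\,\mathbb E[u_iv_i^*\mid a_i]$. With $r=|S|+s$, it follows that

$$\Psi_S=2^{|S|}\,\mathbb E_{a'}\Phi_S,\qquad\Phi_S=(n-r)!\,\langle v_S\wedge p',\Pi_r(u_S\wedge p)\rangle.\tag{11}$$

The entries of $a_ia_i^*-I$ are orthonormal in $L^2$, as are those of $u_iv_i^*$. Hence

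$$\|\Psi_S\|_2^2=\|\Phi_S\|_2^2=\big((n-r)!\,r!\big)^2\binom nr=(n!)^2\Big/\binom nr.$$

Summing over the $\binom{n-s}{r-s}$ sets of a given size gives $(n!)^2\binom rs/\binom ns\le(n!)^2(r/n)^s$. Let $\Psi^{\rm low}$ collect the terms with $r<n/2$, and let $\Psi^{\rm high}$ collect the rest. Then

$$\|\Psi^{\rm low}\|_2\le n^{-3/2}n!,\qquad\|\Psi^{\rm high}\|_2\le\|\Psi\|_2\le\sqrt n\,n!.\tag{12}$$

*Large rectangles.* Let $\mathcal X\times\mathcal Y$ be a product set of inputs with probability at least $e^{-n^2}$. Put $M_r=\mathbb E[\Pi_r\mid\mathcal Y]$.

Generate $V$ as the span of Gaussians $g_1,\dots,g_n$. The group of unitary maps of $V$ acts irreducibly on $\wedge^rV$. Schur's lemma therefore gives, for each unit $\omega$,

$$\mathbb E\big[|\langle\omega,g_1\wedge\dots\wedge g_r\rangle|^2\,\big|\,V\big]=\frac{D!}{(D-r)!}\binom nr^{-1}\langle\omega,\Pi_r\omega\rangle.$$

By Lemma 9 and Jensen's inequality, $\|\langle\omega,\Pi_r\omega\rangle\|_{L^n}\le2^n(4n/D)^r$. Hölder's inequality then gives $\|M_r\|\le(2e)^n(4n/D)^r$. Since $\operatorname{tr}M_r=\binom nr\le2^n$,

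$$\|M_r\|_{\rm HS}^2\le(4e)^n(4n/D)^r.$$

Average (11) over $\mathcal Y$ and apply Lemma 9 to each of its two wedge products. Hölder's inequality on $\mathcal X$ gives

$$\big|\mathbb E[\Psi_S\mid\mathcal X\times\mathcal Y]\big|\le e^{n/2}\,2^n(n-r)!\,(2n)^r\|M_r\|_{\rm HS}.$$

There are at most $2^n$ sets $S$, and $(n-r)!(2n)^r\le(2e)^nn!$. Summing over $r\ge n/2$,

$$\big|\mathbb E[\Psi^{\rm high}\mid\mathcal X\times\mathcal Y]\big|\le n!\,(16e^2)^n(4n/D)^{n/4}\le2^{-n}n!.\tag{13}$$

*Conclusion.* A protocol with at most $n^2$ bits partitions the inputs into at most $2^{n^2}$ rectangles, and $\phi$ is constant on each. Those of probability below $e^{-n^2}$ have total probability at most $(2/e)^{n^2}$. By (12), (13) and the Cauchy–Schwarz inequality, $|\mathbb E\bar\phi\Psi|\le2n^{-3/2}n!$.

On the other hand, a Gaussian $s\times s$ matrix $G$ has $\mathbb E|\det G|^2=s!$ and $\mathbb E|\det G|^4=s!(s+1)!$. Hölder's inequality gives $(\mathbb E|\det G|)^2\ge s!/(s+1)$. The first factor in (10) has mean $n!/s!$, so $\mathbb E|\Psi|\ge n!/(s+1)$. Correctness and (12) imply

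$$\mathbb E\operatorname{Re}(\bar\phi\Psi)\ge\tfrac12\mathbb E|\Psi|-\tfrac32n^{-2}\|\Psi\|_2\ge n!\big(n^{-1}-\tfrac32n^{-3/2}\big).$$

For large $n$ this is a contradiction. ∎

### 9.4 Conditioning of the Two Subspaces

Write $\Pi_U$ and $\Pi_{V^\perp}$ for the orthogonal projections in $\mathbb C^D$.

**Lemma 11.** *With probability $1-O(n^{-8})$, every $w\perp\mathcal K$ satisfies $\|\Pi_Uw\|+\|\Pi_{V^\perp}w\|\ge(s/D)\|w\|$.*

*Proof.* The projections of the $a_i$ onto $V$ form a Gaussian $n\times(n-s)$ matrix. Its unordered squared singular values have density

$$\prod_it_i^se^{-t_i}\prod_{i<j}(t_i-t_j)^2\Big/Z_{n-s,s},\qquad Z_{q,s}=\prod_{j=1}^qj!\,(s+j-1)!$$

(see [28]). When the smallest equals $t$, bound each $(t_i-t)^2$ by $t_i^2$. Its density is then at most

$$(n-s)\,t^s\,\frac{Z_{n-s-1,s+2}}{Z_{n-s,s}}\le\frac{n^{s+1}t^s}{s!\,(s+1)!}.$$

So it is below $s^2/(36n)$ with probability at most $(e^2/36)^{s+1}\le n^{-8}$. Also $\|[a_1,\dots,a_{n-s}]\|\le2\sqrt D$ except with exponentially small probability [26].

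The smallest angle $\vartheta$ between $U$ and $V^\perp$ therefore satisfies $\sin\vartheta\ge s/(12\sqrt{nD})$. For $u\in U$ and $v\in V^\perp$ we have $\|u+v\|^2\ge(1-\cos\vartheta)(\|u\|^2+\|v\|^2)$. Hence the nonzero eigenvalues of $\Pi_U+\Pi_{V^\perp}$ are at least $1-\cos\vartheta\ge\frac12\sin^2\vartheta\ge(s/D)^2$. Its kernel is $\mathcal K$. ∎

### 9.5 Computing the Hard Function with a Learner

Fix $k$ and write $\kappa=\kappa_k$. If $\min\{k,\kappa\}$ is below a large absolute constant, (9) follows from $b\ge d$. Otherwise set

$$n=\lfloor k/2^{35}\rfloor,\qquad s=\big\lceil\max\{48D/\sqrt\kappa,\ 4\log_2n\}\big\rceil\le n/4.$$

Identify $\mathbb C^D$ with the first $2D\le k$ real coordinates, and project the learner's outputs onto them.

**One call.** Let $\Xi\subseteq\{\pm1\}^{2D}$ be a four-wise independent family of sign vectors. Given a public target $w^\circ$, Alice forms the points $\sqrt\kappa\,\Pi_U\xi$ and Bob forms $\sqrt\kappa\,\Pi_{V^\perp}\xi$, for $\xi\in\Xi$. Each point $x$ receives the label $x^\top w^\circ$.

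The covariance is $\frac\kappa2(\Pi_U+\Pi_{V^\perp})$, which has rank at most $k$ and norm at most $\kappa$. Also $\|x\|^2\le k\kappa\le K$. The instance is therefore allowed.

Let $w^\dagger$ be the projection of $w^\circ$ onto $\mathcal K^\perp$. The labels depend on $w^\circ$ only through $w^\dagger$. Write $e=w-w^\dagger$, and let $e_\perp$ be its projection onto $\mathcal K^\perp$ within $\mathbb C^D$. The second and fourth moments give $\mathbb E_\xi|\xi^\top v|\ge\|v\|/\sqrt3$. On the event of Lemma 11, if $\|w^\dagger\|\le12$, then

$$J(w)-J(w^\dagger)\ge\frac{s\sqrt\kappa}{4D}\|e_\perp\|+(w^\dagger)^\top e+\tfrac12\|e\|^2\ge\tfrac12\|e\|^2.$$

A successful output is thus within $\sqrt2$ of $w^\dagger$.

Repeat the call $O(\log n)$ times. Alice selects one of her outputs that is within $2\sqrt2$ of a majority of them. With probability $1-n^{-8}$, such an output exists and is within $3\sqrt2$ of $w^\dagger$. She sends its nearest point in a fixed $1$-net of the ball of radius $17$, using $O(D)=O(b)$ bits. Both parties now know a vector within $6$ of $w^\dagger$, at a cost of $O(b\log n)$ bits.

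**Approximating the kernel.** Draw a shared Gaussian $z\in\mathbb C^D$. Its norm is at most $2\sqrt D$ except with exponentially small probability. Start from $w=0$. Apply the procedure above to $z-w$, rescaled by a factor fixed in advance, and add the unscaled result to $w$. Each application halves the bound on the distance from $z-w$ to $\mathcal K$. After $O(\log n)$ applications that distance is at most $n^{-12}$.

Do this for $s$ independent choices of $z$. With probability $1-O(n^{-6})$, the vectors $z-w$ form a matrix

$$Z=OG+E,\qquad G=O^*Z,\qquad\|E\|\le\sqrt s\,n^{-12}.$$

The learner's inputs never involve the component of $z$ in $\mathcal K$. Hence $G$ is a Gaussian $s\times s$ matrix plus an independent matrix.

In any such matrix, a given column is within distance $t$ of the span of the others with probability at most $t^2$. Its least singular value is therefore below $n^{-4}$ with probability at most $s^2n^{-8}$. The same bound holds for $O^*P$ and $O^*P'$. Also $\|P\|,\|P'\|\le2\sqrt D$ except with exponentially small probability. Consequently

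$$Z^*P=G^*O^*P\,(I+E'),\qquad\|E'\|=O(n^{-3}),$$

and similarly for $P'$. With probability $1-O(n^{-6})$, Alice can thus compute

$$\det(Z^*P)\,\overline{\det(Z^*P')}=|\det G|^2\det(O^*P)\,\overline{\det(O^*P')}\,\big(1+O(n^{-2})\big).$$

By (10), its argument differs from that of $\Psi$ by $O(n^{-2})$. She announces the element of $\{\pm1,\pm\mathrm i\}$ nearest in argument, which meets the requirement of Lemma 10.

The whole protocol uses $O(sb\log^2n)$ bits. Lemma 10 gives $b\ge cn^2/(s\log^2n)$, which implies (9). Finally,

$$\mathcal B\le d+(1+\ln d)\max_k\,k\min\{k,\sqrt{\kappa_k}\}\le Cb\log^4(2d).$$

Since the load is at least $b/\lambda$, Theorem 3 follows. ∎
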